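\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Nearly Linear Communication Suffices for Linear Systems\\ Whose Conditioning Can Be Checked Row by Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ agents holds one equation of an $n\times n$ linear system. The distributed fixed point method DFIX solves such a system if $\|M\|_\infty<1$, a condition that each agent can check on its own row. We prove that this feature alone makes nearly linear communication possible. Suppose that row $i$ lies in a publicly known subset $\cR_i$ of the unit ball, and that every matrix assembled from these sets has smallest singular value at least $1/\kappa$. The sets are otherwise arbitrary. Then a solution of norm at most one can be found to accuracy $\varepsilon$ from an expected $O(n\log^6(n\kappa/\varepsilon))$ evaluations of single equations. On any fixed strongly connected directed network, all agents obtain it with an expected $O(n\log^7(n\kappa/\varepsilon))$ bits per link. Both bounds are optimal up to the logarithmic factors. If the assembled matrices may have $k$ small singular values, while the actual matrix has none, the bounds grow by a factor $k+1$. The results concern communication: the method has a nearly linear number of sequential phases, and its local computation is not bounded for general sets. The proof rests on an extension of Gordon's escape theorem to disconnected sets.
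\end{abstract}

\section{Introduction}

We study the system
\begin{equation}\label{eq:ls}
Ay=b,
\end{equation}
where $A\in\R^{n\times n}$ is nonsingular. Node $i$ of a directed network knows the row $A_i$ and the number $b_i$, and every node has to compute the solution $y^*$. We ask how much the nodes must communicate.

Jakoveti\'c, Kreji\'c, Krklec Jerinki\'c, Malaspina and Micheletti \cite{dfix}, motivated by kriging in sensor networks, rewrite \eqref{eq:ls} as
\begin{equation}\label{eq:fp}
y=My+d
\end{equation}
and prove that their method DFIX converges if $\|M\|_\infty\le\mu<1$. They compare methods by the total traffic needed to reach a given accuracy. An iteration of DFIX sends $n$ numbers over each link, and order $1/(1-\mu)$ iterations can be necessary. The projection methods of \cite{mou,liu} apply to all nonsingular matrices. They also send $n$ numbers per link and iteration, and slow down as the conditioning worsens. Sending the whole matrix costs $n^2$ numbers per link.

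Some hypothesis is needed to do substantially better. Two parties need $\Omega(n^2)$ bits to solve a general system exactly \cite{vww}, and also to find an approximate null vector of $n-1$ random rows \cite{dks}. A method that only uses products $x\mapsto Ax$ needs $\Omega(n)$ of them even for orthogonal matrices \cite{dem}. The positive results that we know of use particular structure. Forster and de Vos \cite{fdv} solve symmetric diagonally dominant systems with polylogarithmically many short broadcasts per node. Jambulapati et al.\ \cite{jam} recover preconditioners from matrix--vector products when the matrix is close to a nonnegative combination of known positive semidefinite matrices. The solver of Cohen et al.\ \cite{cohen} handles nonsymmetric diagonal dominance, but it is centralized and uses both rows and columns.

The hypothesis of \cite{dfix} has a property that $\rho(M)<1$, $\|M\|_2<1$ and positive definiteness lack: each node can check it without communication. The matrices that satisfy it form a Cartesian product of sets of rows. The same is true of regular interval matrices \cite{rohn}, of sign-nonsingular patterns \cite{bs}, and of the linear criteria for positive determinants in \cite{cgp}.

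Our main result is that this product structure is enough. Let $\cR_1,\dots,\cR_n$ be publicly known subsets of the Euclidean unit ball, such that all matrices in $\cR_1\times\dots\times\cR_n$ have smallest singular value at least $1/\kappa$. Let $A$ belong to this class, let $\|y^*\|_2\le1$, and put $L=\ln(n\kappa/\varepsilon)$. Our randomized method, DPROBE (Distributed Probing), finds $y^*$ to accuracy $\varepsilon$ from an expected $O(nL^6)$ residuals of single equations, each sent with $O(L)$ bits on average. If the sets are connected, $O(nL^4)$ residuals suffice. This is as many as are computed in polylogarithmically many Jacobi sweeps. We assume no symmetry, sparsity, sign pattern, convexity or diagonal dominance. In general the method does not learn the matrix, which may have $n^2$ independent entries. We know of no earlier bound of this kind for general product classes.

The reason is as follows. For every vector $g\ne0$ there is an index $i$ such that no admissible $i$-th row is nearly orthogonal to $g$. Hence, for any Gaussian distribution of $g$, one index has this property with probability about $1/n$ or more. We show that the set of admissible rows at this index then has small Gaussian width in the corresponding geometry, so that a few measurements approximate the true row. We apply this to an ellipsoid that describes the remaining uncertainty about $y^*$. Whatever its shape, some node can shrink it with a short message. The message is inexact, and we compensate for this by enlarging the ellipsoid in one random direction.

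Several ingredients come from earlier work. Lemma~\ref{lem:witness} is an elementary observation of a type familiar for interval matrices \cite{rohn}. For maximum norm contractions it corresponds to the covering by pyramids used by Chen, Li and Yannakakis \cite{cly}, whose queries evaluate all $n$ coordinates. The relation between width, escape and recovery is due to Gordon \cite{gordon88}, and we use the deviation inequality of \cite{lmpv}. Rank-one updates with a determinant potential are classical in space dilation methods \cite{shor}, and the random choice of an accuracy level is the debiasing device of \cite{rg}. The proof of Lemma~\ref{lem:width} steers a Gaussian sum in stages, an idea also used for the perceptron in \cite{ns}.

Section 2 states the assumptions and the Gaussian estimates that we use. Section 3 defines and analyses DPROBE. Section 4 gives the communication bounds on fixed and time-varying networks. Section 5 treats examples, including the class of \cite{dfix}, and Section 6 concludes.

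\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\sigma_1\ge\sigma_2\ge\dots$ for singular values. Rows are identified with vectors. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. Throughout, $n\ge2$, $\kappa\ge1$, $0<\varepsilon\le1/2$ and $L=\ln(n\kappa/\varepsilon)$.

For later use we allow any number $N$ of equations, and an integer \emph{defect} $k$ with $0\le k<n$. The main case is $N=n$, $k=0$.

\medskip
\noindent{\bf Assumption A1.} The sets $\cR_1,\dots,\cR_N$ are nonempty subsets of the unit ball of $\R^n$. For every matrix $A'\in\cR_1\times\dots\times\cR_N$, every subspace of dimension $k+1$ contains a unit vector $y$ with $\|A'y\|_\infty\ge1/\kappa$. The sets, $k$ and $\kappa$ are known to all nodes.

\medskip
\noindent{\bf Assumption A2.} $A\in\cR_1\times\dots\times\cR_N$, and $Ay^*=b$ with $|y^*|\le1$.

\medskip
Assumption A1 is preserved by taking closures, so we take the sets to be compact. All choices below are made by fixed measurable rules common to the nodes.

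\begin{definition}
Let $s_i=(A_i,-b_i)\in\R^{n+1}$. A \emph{probe} of equation $i$ at $z\in\R^{n+1}$ returns $\ip{s_i}{z}$, rounded to a prescribed precision.
\end{definition}

For $z=(x,1)$ this is the residual $A_ix-b_i$, which is what a node evaluates in Step 1 of DFIX. With $z^*=(y^*,1)$ we have
\[
s_i\in\mathcal S_i:=\cR_i\times[-1,1],\qquad \ip{s_i}{z^*}=0,\qquad |z^*|^2\le2 .
\]

A Gaussian vector or matrix has independent standard normal entries. The \emph{Gaussian width} of a nonempty bounded set $U\subset\R^n$ is $w(U)=\Ex\sup_{u\in U}\ip ug$, with $g$ Gaussian. We use three known results.

\medskip
\noindent\emph{Concentration} \cite[Chapter 5]{blm}. If $f$ is 1-Lipschitz, then $\Ex e^{\lambda(f(g)-\Ex f(g))}\le e^{\lambda^2/2}$ for all real $\lambda$. In particular, each tail at distance $t$ from the mean has probability at most $e^{-t^2/2}$. For subsets of the unit ball it follows that
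\begin{equation}\label{eq:union}
w(U_1\cup\dots\cup U_m)\le\max_j w(U_j)+\sqrt{2\ln m}.
\end{equation}

\noindent\emph{Gordon's inequalities} \cite{gordon85}, combined with concentration. Let $U$ be a finite subset of the unit sphere and let $\Gamma$ be an $n\times q$ Gaussian matrix. With probability at least $1-2e^{-t^2/2}$,
\begin{equation}\label{eq:gordon}
\Big|\max_{u\in U}u^T\Gamma x-w(U)\Big|\le\sqrt q+t\quad\text{for all unit }x\in\R^q .
\end{equation}

\noindent\emph{Matrix deviation} \cite{lmpv}. Let $U=-U$ be bounded and let $\Xi$ be a Gaussian matrix with $m$ rows. With probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:dev}
\sup_{u\in U}\big||\Xi u|-\sqrt m\,|u|\big|\le C\Big(w(U)+t\sup_{u\in U}|u|\Big).
\end{equation}

From now on $r=k+1$. The product structure is used only in the next lemma.

\begin{lemma}\label{lem:witness}
Under A1, for every $G\in\R^{n\times r}$ of rank $r$ there is an index $i$ such that
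\begin{equation}\label{eq:witness}
|G^Ta|\ge\sigma_r(G)/\kappa\quad\text{for all }a\in\cR_i .
\end{equation}
\end{lemma}
\begin{proof}
Otherwise choose for every $i$ a row $a_i\in\cR_i$ that violates \eqref{eq:witness}, and let $A'$ have these rows. A unit vector $y=Gv$ has $|v|\le1/\sigma_r(G)$, so $|\ip{a_i}{y}|<1/\kappa$ for all $i$. This contradicts A1 for the range of $G$.
\end{proof}

\section{DPROBE method}

All nodes keep the same positive definite matrix
\[
Q=\begin{pmatrix}H&h\\h^T&h_0\end{pmatrix}\in\R^{(n+1)\times(n+1)},\qquad H\in\R^{n\times n}.
\]
Put $c=-H^{-1}h$ and $\zeta=h_0-h^TH^{-1}h>0$. Then
\begin{equation}\label{eq:square}
z^{*T}Qz^*=(y^*-c)^TH(y^*-c)+\zeta .
\end{equation}
The aim is to make $H$ large while keeping \eqref{eq:square} small. For $s=(a,a_0)\in\R^n\times\R$ define
\[
\Phi s=\Big(H^{-1/2}a,\ \frac{\ip ac+a_0}{\sqrt\zeta}\Big),\qquad \|s\|=|\Phi s| .
\]
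By the block inverse formula, $\|s\|^2=s^TQ^{-1}s$.

The parameters are
\begin{gather*}
T=\lceil C_0nL\rceil,\qquad \ell=\ln(NT),\qquad \Lambda=120T/\varepsilon^2,\qquad J=\lceil\log_2n\rceil,\\
\delta=\frac1{100Tn^{3/2}\kappa\sqrt\Lambda},\qquad \rho=\frac{\delta}{10n\sqrt T},\qquad \theta=\frac{\rho}{400n\sqrt T}.
\end{gather*}
If $k=0$ and all $\cR_i$ are connected, set $\omega=C_1\sqrt\ell$. Otherwise set $\omega=C_1L\sqrt{r+\ell}$. The absolute constants $C_0$ and then $C_1$ are chosen large enough. Finally, let
\[
m_j=2^j\lceil1024(J+1)\omega^2\rceil\quad(0\le j\le J),
\]
and let $p_j=2^{-j}$ for $1\le j<J$ and $p_J=2^{1-J}$, so that $\sum_jp_j=1$.

One pass through Steps 2--4 below is a \emph{phase}. Random choices are independent and shared by the nodes; see Remark~\ref{rem:coins}.

\medskip
\noindent{\bf Algorithm DPROBE}
\begin{itemize}
\item[Step 0] Set $Q=I$.
\item[Step 1] If at most $k$ eigenvalues of $H$ are smaller than $\Lambda$, return the affine subspace $F$ through $c$ spanned by eigenvectors for the $k$ smallest eigenvalues. For $k=0$ this is $F=\{c\}$. Otherwise, if $T$ phases have been completed, report failure.
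\item[Step 2] Draw an $n\times r$ Gaussian matrix $\Gamma$. Choose an index $i$ that satisfies \eqref{eq:witness} for $G=H^{-1/2}\Gamma$.
\item[Step 3] Draw Gaussian vectors $\gamma_1,\dots,\gamma_{m_J}\in\R^{n+1}$ and a level $\nu$ with $\Pb(\nu=j)=p_j$. The holder of equation $i$ announces the probes at $\Phi^T\gamma_1,\dots,\Phi^T\gamma_{m_\nu}$, rounded to the nearest multiples of $\theta$.
\item[Step 4] For $j\in\{0,\nu-1,\nu\}$, use the first $m_j$ answers to choose an element $s^j\in\mathcal S_i$ that reproduces each of them within $\theta$. Put
\[
u=\frac{s^0}{\|s^0\|},\qquad v=\sqrt{\frac{J+1}{p_\nu}}\ \frac{s^\nu-s^{\nu-1}}{\|s^0\|}.
\]
If $s^0=0$ or $\|v\|>1/2$, report failure. Otherwise replace $Q$ by
\begin{equation}\label{eq:update}
Q^+=Q+I+uu^T-vv^T
\end{equation}
and go to Step 1.
\end{itemize}

The vectors $s^j$ exist, since $s_i$ is a candidate. The rule that selects $s^j$ does not depend on $\nu$, so in the analysis we regard all of $s^0,\dots,s^J$ as defined before $\nu$ is drawn. The condition $\|v\|\le1/2$ gives $vv^T\preceq Q/4$. Hence $Q\succeq I$ throughout.

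\begin{theorem}\label{thm:main}
Let A1 and A2 hold. DPROBE performs $O(nL)$ phases. With probability at least $4/5$ it returns an affine subspace $F$ of dimension $k$ with $\dist(y^*,F)\le\varepsilon$. The expected number of probes is
\[
O\big(n\,(k+\ell)\,L^3\log^2n\big).
\]
If $k=0$ and all $\cR_i$ are connected, it is $O(n\,\ell\,L\log^2n)$. The expected number of announced bits obeys the same bounds with one more factor $L$.
\end{theorem}

The main step is the following lemma. A connected set that avoids a hyperplane lies on one side of it, and this quickly bounds its width. A disconnected set may have points on both sides. We show that if it often avoids a thin slab, its width is small all the same, with only a logarithmic dependence on the thickness.

\begin{lemma}\label{lem:width}
Let $S$ be a nonempty subset of the unit sphere of $\R^n$, let $\Gamma$ be an $n\times r$ Gaussian matrix, and let $0<\delta,p\le1/2$. Suppose that
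\[
\Pb\Big(\inf_{u\in S}|\Gamma^Tu|\ge\delta\Big)\ge p .
\]
Then, with $K=\lceil\log_2(5\sqrt n/\delta)\rceil$,
\[
w(S)\le400(K+1)\Big(\sqrt{r+1}+\sqrt{2\ln(8(K+1)/p)}\Big).
\]
If $r=1$ and $S$ is connected, then $w(S)\le\sqrt{2\ln(2/p)}$.
\end{lemma}

\begin{proof}
In the connected case, $u\mapsto\Gamma^Tu$ has constant sign on $S$ whenever the event occurs. By symmetry and concentration,
\[
p/2\le\Pb\Big(\sup_{u\in S}\Gamma^Tu\le0\Big)\le e^{-w(S)^2/2}.
\]

In the general case we may take $S$ finite, since the hypothesis passes to subsets and $w(S)$ is the supremum of the widths of finite subsets. Put
\[
t=\sqrt{2\ln(8(K+1)/p)},\quad E=\sqrt{r+1}+t,\quad W_0=w(S),\quad R=\sqrt{EW_0}.
\]
Suppose, for a contradiction, that $W_0>400(K+1)E$.

\smallskip
\emph{Claim.} Fix $U\subset S$ with $W:=w(U)\ge W_0/2$, and $v\in\R^r$ with $|v|\le8R$. With probability at least $1-4e^{-t^2/2}$, the set
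\[
U'=\{u\in U:|\Gamma^Tu-v|\le3R\}
\]
is nonempty and satisfies $w(U')\ge W-178E$.

\smallskip
To prove the claim, append an independent Gaussian column $g$ to $\Gamma$. Suppose that \eqref{eq:gordon} holds for $U$ and $\widehat\Gamma=[\Gamma,g]$. Since $|v|\le8R<W$, we can define the unit vector
\[
x=\big(v/W,\ \sqrt{1-|v|^2/W^2}\big).
\]
Let $u\in U$ maximize $u^T\widehat\Gamma x$, and put $P=\widehat\Gamma^Tu$. Then $|P|\le W+E$ and $\ip Px\ge W-E$, so
\[
|P-Wx|^2\le(W+E)^2-2W(W-E)+W^2\le5WE\le 9R^2 .
\]
The first $r$ coordinates show that $u\in U'$. For the last coordinate,
\[
x_{r+1}\ip ug=\ip Px-\frac{\ip{\Gamma^Tu}{v}}{W}\ge W-E-\frac{88R^2}{W}\ge W-177E>0 .
\]
As $0<x_{r+1}\le1$, we get $\sup_{u\in U'}\ip ug\ge W-177E$.

This conclusion fails with probability at most $2e^{-t^2/2}$ over $(\Gamma,g)$. By Markov's inequality, outside a set of matrices $\Gamma$ of probability at most $4e^{-t^2/2}$, it holds with probability at least $1/2$ over $g$. The set $U'$ depends only on $\Gamma$. For such $\Gamma$, concentration gives $w(U')\ge W-177E-\sqrt{2\ln2}$, which proves the claim.

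\smallskip
Now write $\Gamma=\sum_{j=0}^K\tau_j\Gamma_j$, where the $\Gamma_j$ are independent Gaussian matrices, $\tau_j=2^{-j}\tau_0>0$ and $\sum_j\tau_j^2=1$. Put $X_j(u)=\sum_{l\le j}\tau_l\Gamma_l^Tu$. Starting from $U_{-1}=S$ and $X_{-1}=0$, we construct nonempty sets $U_j\subset S$, depending only on $\Gamma_0,\dots,\Gamma_j$, such that
\begin{equation}\label{eq:steer}
w(U_j)\ge W_0-200(j+1)E,\qquad |X_j(u)|\le4R\tau_j\quad(u\in U_j).
\end{equation}

Given $U_{j-1}$, its image under $X_{j-1}$ lies in the ball of radius $8R\tau_j$ about the origin. Cover this ball by at most $17^r$ balls of radius $R\tau_j$ with centers in it. By \eqref{eq:union}, one of them has a preimage $U\subset U_{j-1}$ with
\[
w(U)\ge w(U_{j-1})-3E\ge W_0/2 .
\]
Write its center as $-\tau_jv$, with $|v|\le8R$. Apply the claim to $U$, $v$ and $\Gamma_j$, conditionally on the earlier matrices, and set $U_j=U'$. If the conclusion of the claim holds, then so does \eqref{eq:steer}.

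Some stage fails with probability at most $4(K+1)e^{-t^2/2}=p/2$. If none fails, any $u\in U_K$ satisfies
\[
|\Gamma^Tu|\le4R\,2^{-K}\le4\sqrt n\,2^{-K}<\delta,
\]
because $R\le W_0\le\sqrt n$. The event in the hypothesis therefore has probability at most $p/2$, a contradiction.
\end{proof}

Next we show that, whatever the current $Q$ is, a few probes approximate the selected equation.

\begin{lemma}\label{lem:phase}
Let A1 and A2 hold, and condition on the history before a phase. There is an event of probability at least $1-1/(25T)$, determined by $\Gamma$ and the vectors $\gamma_l$, on which the selected equation $s=s_i$ satisfies
\begin{equation}\label{eq:good}
\|s\|\ge\rho,\qquad \|s-s^j\|\le\frac{3\omega}{\sqrt{m_j}}\|s\|\quad(0\le j\le J),\qquad \|s-s^J\|\le4\theta .
\end{equation}
\end{lemma}

\begin{proof}
Put $p=1/(100NT)$, and for each index $l$ let
\[
\Omega_l=\{\Gamma:|\Gamma^TH^{-1/2}a|\ge\delta\text{ for all }a\in\cR_l\}.
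\]
We define four events, each of which fails with probability at most $1/(100T)$. The first three are:
\begin{itemize}
\item[(G1)] $\sigma_r(H^{-1/2}\Gamma)\ge\kappa\delta$;
\item[(G2)] $\|\Gamma\|_F\le10n\sqrt T$;
\item[(G3)] $\Gamma$ belongs to no set $\Omega_l$ of probability less than $p$.
\end{itemize}
For (G2) use Markov's inequality, and for (G3) a union bound. For (G1), recall that Step 1 did not return, so $H$ has $r$ eigenvalues below $\Lambda$. Projecting onto their eigenvectors gives $\sigma_r(H^{-1/2}\Gamma)\ge\Lambda^{-1/2}\sigma_r(\Gamma')$, where $\Gamma'$ is an $r\times r$ Gaussian matrix. If $\sigma_r(\Gamma')<x$, some column of $\Gamma'$ is within $x\sqrt r$ of the span of the others. This has probability at most $r^{3/2}x$. Now take $x=\kappa\delta\sqrt\Lambda$.

Assume (G1)--(G3). By (G1) and \eqref{eq:witness}, $\Gamma\in\Omega_i$. By (G2),
\[
\|s\|\ge|H^{-1/2}A_i|\ge\delta/\|\Gamma\|_F\ge\rho .
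\]
By (G3), $\Omega_i$ has probability at least $p$. Since $H\succeq I$, we have $0<|H^{-1/2}a|\le1$ for $a\in\cR_i$. Thus Lemma~\ref{lem:width} applies to
\[
S=\{H^{-1/2}a/|H^{-1/2}a|:a\in\cR_i\}.
\]
Here $K=O(L)$ and $\ln(8(K+1)/p)=O(\ell)$, so $w(S)\le CL\sqrt{r+\ell}$. If $k=0$ and $\cR_i$ is connected, then $S$ is connected and $w(S)\le C\sqrt\ell$.

Let $D=\{\lambda u:0\le\lambda\le1,\ u\in S\}\times[-1,1]$. Then $w(D)\le w(S)+2$. The symmetric set $D-D$ has width $2w(D)$ and radius at most $3$. Let $\Xi_j$ be the matrix with rows $\gamma_1,\dots,\gamma_{m_j}$. These rows are independent of $D$. The fourth event is:
\begin{itemize}
\item[(G4)] $|\Xi_jx|\ge\sqrt{m_j}\,|x|-\omega$ for all $x\in D-D$ and $0\le j\le J$, and $|\Xi_Jx|\ge\frac12\sqrt{m_J}\,|x|$ for all $x\in\R^{n+1}$.
\end{itemize}
Apply \eqref{eq:dev} with $t^2=\ln(200(J+2)T)=O(\ell)$, once to $D-D$ for each $j$ and once to the unit sphere. Note that $\sqrt{m_J}\ge32\omega\sqrt n$. If $C_1$ is large enough, then given any $\Gamma$ satisfying (G1)--(G3), the event (G4) fails with probability at most $1/(100T)$.

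Assume (G4) as well. The rounding and the choice of $s^j$ give
\begin{equation}\label{eq:consistent}
|\Xi_j\Phi(s-s^j)|\le2\theta\sqrt{m_j}.
\end{equation}
For $j=J$, the second part of (G4) yields $\|s-s^J\|\le4\theta$. For general $j$ put $\alpha=\max(\|s\|,\|s^j\|)$. Both $\Phi s/\alpha$ and $\Phi s^j/\alpha$ lie in $D$. By (G4) and \eqref{eq:consistent},
\[
\|s-s^j\|\le2\theta+\frac{\omega\alpha}{\sqrt{m_j}}\le2\theta+\frac{\omega}{\sqrt{m_j}}\big(\|s\|+\|s-s^j\|\big).
\]
Since $\omega/\sqrt{m_j}\le1/2$, it follows that $\|s-s^j\|\le4\theta+2\omega\|s\|/\sqrt{m_j}$. Finally, $\sqrt{m_J}\le91n\omega$, so $4\theta\le\omega\rho/\sqrt{m_J}\le\omega\|s\|/\sqrt{m_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a phase \emph{good} if the event of Lemma~\ref{lem:phase} occurs. With probability at least $24/25$, all phases that are started are good.

\smallskip
\emph{The determinant grows.} Consider a good phase and put $\Delta_j=s^j-s^{j-1}$. By \eqref{eq:good},
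\[
\|s^0\|\ge\|s\|/2\ge\rho/2,\qquad \|\Delta_j\|\le8\omega\|s\|/\sqrt{m_j}.
\]
Since $p_jm_j\ge m_0$, for every value of $\nu$ we have
\[
\|v\|^2\le\frac{256(J+1)\omega^2}{m_0}\le\frac14 .
\]
So Step 4 does not fail. The matrix $Q'=Q-vv^T$ satisfies $0\prec Q'\preceq Q$ and $\det Q'\ge\frac34\det Q$. Also $u^T(Q')^{-1}u\ge\|u\|^2=1$. Hence
\[
\det Q^+\ge\det(Q'+uu^T)\ge\tfrac32\det Q .
\]
On the other hand $|u|^2\le8/\rho^2$, so $\tr Q^+\le\tr Q+n+1+8/\rho^2$. After $T$ good phases, the arithmetic--geometric mean inequality would give
\[
(3/2)^T\le\det Q\le\big(1+T(1+8/\rho^2)\big)^{n+1}.
\]
This implies $T\le Cn(L+\ln T)$, with $C$ independent of $C_0$, which is false for large $C_0$. Therefore, if all phases are good, the algorithm returns a subspace.

\smallskip
\emph{The solution is not lost.} Put $V=z^{*T}Qz^*$. In a good phase the exact equation $\ip s{z^*}=0$ reads
\[
-\ip{s^0}{z^*}=\sum_{j=1}^J\ip{\Delta_j}{z^*}+\ip{s-s^J}{z^*}.
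\]
The last term is at most $4\theta\sqrt V$ in absolute value. By the Cauchy--Schwarz inequality,
\[
\ip{s^0}{z^*}^2\le(J+1)\sum_{j=1}^J\ip{\Delta_j}{z^*}^2+16(J+1)\theta^2V .
\]
Divide by $\|s^0\|^2$. The first term on the right becomes exactly the mean of $\ip v{z^*}^2$ over $\nu$. Thus
\[
\ip u{z^*}^2-\Ex_\nu\ip v{z^*}^2\le\frac{64(J+1)\theta^2}{\rho^2}\,V\le\frac VT .
\]
By \eqref{eq:update}, $\Ex_\nu V^+\le(1+1/T)V+2$.

Let $V_t$ be the value of $V$ after $t$ phases. Keep it constant after the algorithm returns, and set it to zero from the first phase that is not good. Goodness does not depend on $\nu$, so
\[
\Ex V_{t+1}\le(1+1/T)\,\Ex V_t+2,\qquad \Ex V_T\le e(2+2T)\le12T .
\]
By Markov's inequality, $V_T\le\Lambda\varepsilon^2$ with probability at least $9/10$. If in addition all phases are good, then \eqref{eq:square} and the test in Step 1 give
\[
\Lambda\dist(y^*,F)^2\le V_T\le\Lambda\varepsilon^2 .
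\]
The two events hold together with probability at least $1-1/25-1/10>4/5$.

\smallskip
\emph{The cost.} A phase uses $\sum_jp_jm_j=(J+1)m_0=O(\omega^2\log^2n)$ probes in expectation, and there are at most $T$ phases. Since $Q\succeq I$, the exact value of the $l$-th probe is at most $\sqrt2\,|\gamma_l|$ in absolute value. The answer can therefore be sent with $O(\log(2+|\gamma_l|/\theta))$ bits. This length is public, is independent of $\nu$, and has mean $O(L)$.
\end{proof}

\section{Fixed and Time-varying Networks}

We return to square systems with one equation per node. The two network assumptions are those of \cite{dfix}, except that in the second the nodes know the length of the window.

\medskip
\noindent{\bf Assumption A3.} The network is fixed, directed and strongly connected.

\medskip
\noindent{\bf Assumption A3'.} The network is a sequence of directed graphs with self-loops. For a known integer $\bar m$, any $\bar m$ consecutive graphs contain a time-ordered path from every node to every other node.

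\begin{theorem}\label{thm:net}
Let $\cR_1,\dots,\cR_n$ be publicly known subsets of the unit ball of $\R^n$. Suppose that, for known $k$ and $\kappa$,
\[
\sigma_{n-k}(A')\ge1/\kappa\quad\text{for all }A'\in\cR_1\times\dots\times\cR_n .
\]
Let A2 hold and let $\sigma_n(A)\ge1/\kappa$. Then there is a randomized method that terminates almost surely, always returns a vector $x$ with $|x-y^*|\le\varepsilon$, and uses an expected $O(n(k+1)L^6)$ probes.

Under A3 all nodes obtain $x$, and each link carries an expected $O(n(k+1)L^7)$ bits. Under A3' the same holds with an additional factor $\bar m$. If $k=0$ and all $\cR_i$ are connected, the exponents $6$ and $7$ can be replaced by $4$ and $5$.
\end{theorem}

\begin{proof}
By the min--max characterization of singular values, A1 holds with $\kappa\sqrt n$ in place of $\kappa$. Run DPROBE with this parameter and with accuracy $\varepsilon'=\varepsilon/(10\kappa\sqrt n)$. This changes $L$ by at most a constant factor, and $\ell=O(L)$.

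We then test the result. Reject the run if it fails, or if $F'=\{x\in F:|x|\le2\}$ is empty. Otherwise let $x_0$ be the point of $F$ nearest to the origin, and let $f_1,\dots,f_k$ be orthonormal directions of $F$. Probe all equations at $(x_0,1)$ and at each $(f_j,0)$, with precision $\varepsilon/(30n\kappa)$. This takes $n(k+1)$ probes of $O(L)$ bits. The answers determine $Ax-b$ on $F'$ up to an error of norm at most $\varepsilon/(10\kappa)$. Let $x$ minimize the norm of the estimated residual on $F'$, and accept if this norm is at most $\varepsilon/(2\kappa)$.

An accepted point has $|Ax-b|\le\varepsilon/\kappa$, hence $|x-y^*|\le\varepsilon$. If $\dist(y^*,F)\le\varepsilon'$, then the point of $F$ nearest to $y^*$ lies in $F'$ and has residual at most $\sqrt n\,\varepsilon'=\varepsilon/(10\kappa)$, so the run is accepted. We repeat independent runs until one is accepted. The expected number of runs is at most $5/4$, and Theorem~\ref{thm:main} bounds the numbers of probes and of announced bits.

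It remains to deliver the announcements. The author and the length of each one are determined by the earlier announcements and the shared random choices. Under A3, every node forwards each announcement once, in order, on all its outgoing links. Strong connectivity ensures that it reaches all nodes, and each link carries it once. No knowledge of the graph is needed. Under A3', reserve $\bar m$ rounds for each announcement. In each of these rounds, every node that has the announcement forwards it.
\end{proof}

\begin{remark}
For $k=0$, the probe bound and the bound under A3 are optimal up to powers of $L$. Take $A=I$, so that $y^*=b$. Each equation must be probed when $b=0$ and $\varepsilon<1/2$, since otherwise $b=e_i$ is not excluded. Also, the unit ball of $\R^{n-1}$ contains $(2\varepsilon)^{-(n-1)}$ points at mutual distances greater than $2\varepsilon$. For $\varepsilon\le1/4$, a node that learns only from the bits it receives therefore needs $\Omega(n\log(1/\varepsilon))$ of them. On a directed cycle they all arrive over one link.
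\end{remark}

\begin{remark}\label{rem:coins}
Theorem~\ref{thm:net} does not need shared randomness. The events (G1)--(G4) involve only public data. They hold together with $\sum_l|\gamma_l|^2\le2(n+1)m_J$ with positive probability. So the nodes can select $\Gamma$ and the $\gamma_l$ with these properties by a common deterministic rule. The speaking node then draws $\nu$ privately and includes it in its announcement.
\end{remark}

\section{Examples}

\subsection{Fixed point problems}

Any row-wise test that guarantees uniform convergence of the centralized iteration for \eqref{eq:fp} gives nearly linear communication. The rate of that iteration enters only through a logarithm.

\begin{corollary}\label{cor:fp}
Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_n$ be a publicly known product of sets of rows. Suppose that $\|M^t\|_2\le\beta\mu^t$ for all $M\in\mathcal M$ and $t\ge0$, where $0<\mu<1$. Let $M\in\mathcal M$, let $\|d\|_\infty\le1$, and put
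\[
L_1=\ln\frac{n\beta}{(1-\mu)\varepsilon}.
\]
Under A3, all nodes can solve \eqref{eq:fp} to accuracy $\varepsilon$ with an expected $O(nL_1^7)$ bits per link. If the sets $\mathcal M_i$ are connected, $O(nL_1^5)$ bits suffice.
\end{corollary}
\begin{proof}
We have $\beta\ge1$ and $\|(I-M)^{-1}\|_2\le\beta/(1-\mu)$ on $\mathcal M$. The matrices $(I-M)/(2\beta)$ form a product class. Their rows lie in the unit ball, and their singular values are at least $(1-\mu)/(2\beta^2)$. The solution has norm at most $\beta\sqrt n/(1-\mu)$. Divide $d$ and $\varepsilon$ by this number and apply Theorem~\ref{thm:net} with $k=0$.
\end{proof}

The class $\|M\|_\infty\le\mu$ of \cite{dfix} is a product of convex sets, with $\beta=\sqrt n$. For this class the choices in DPROBE are explicit. In Step 2 one takes the index of an entry of $G$ of largest modulus, and Step 4 consists of three linear feasibility problems. For comparison, let $M\ge0$ have all row sums equal to $\mu$, and start DFIX with all error components equal to one. After $t$ iterations they are all at least $\mu^t$. So, as $\mu\to1$, DFIX sends $\Omega(n/(1-\mu))$ numbers per link before it halves the error.

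\subsection{Interval matrices and Ordinary Kriging}

Suppose that each entry of $A$ lies in a known compact interval, and that all matrices within these bounds are nonsingular. This is a product of boxes, and by compactness it has a finite $\kappa$. After scaling, the connected case of Theorem~\ref{thm:net} applies, whether or not the Jacobi iteration converges.

The matrix of Ordinary Kriging \cite{cressie} is a covariance matrix bordered by one row and one column. Suppose that the covariance block is strictly diagonally dominant, with known bounds on the margin and on the entries. Every matrix in the resulting product class has a well-conditioned submatrix of order $n-1$, so its singular value $\sigma_{n-1}$ is bounded below. Given a bound on the conditioning of the actual bordered matrix, Theorem~\ref{thm:net} applies with $k=1$.

\subsection{Several equations per node}

Theorem~\ref{thm:main} depends on $N$ only through $\log N$. This lets us treat convex conditions that couple the rows held by one node.

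\begin{corollary}
Suppose that node $i$ holds at most $q$ of the $n$ equations, and that its block of rows lies in a publicly known compact convex set $\mathcal B_i$. Assume that every matrix assembled from these sets has rows in the unit ball and smallest singular value at least $1/\kappa$, and that $|y^*|\le1$. Under A3, with shared randomness, all nodes obtain $y^*$ to accuracy $\varepsilon$ with probability at least $4/5$, and each link carries an expected $O(nqL^5)$ bits.
\end{corollary}
\begin{proof}
Let $y$ be a unit vector. As in Lemma~\ref{lem:witness}, there is an $i$ with $|By|\ge1/(\kappa\sqrt n)$ for all $B\in\mathcal B_i$. The set $\mathcal B_iy$ is compact and convex, so one unit vector $u$ satisfies $u^TBy\ge1/(\kappa\sqrt n)$ for all $B\in\mathcal B_i$. Since $|By|\le\sqrt n$, replacing $u$ by a point of a fixed $1/(2\kappa n)$-net of the unit sphere loses at most half of this bound.

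For every node $i$ and net point $u$, introduce the row set $\{B^Tu/\sqrt n:B\in\mathcal B_i\}$. These sets are convex, their number is $N\le n(5\kappa n)^q$, and they satisfy A1 with $k=0$ and with $2\kappa n$ in place of $\kappa$. Node $i$ can answer probes of the corresponding combination of its equations. Apply Theorem~\ref{thm:main} with $\ell=O(qL)$, and forward the announcements as before.
\end{proof}

\section{Conclusions}

If a public row-by-row test guarantees a bound on the conditioning of a linear system, then a fixed strongly connected network can solve the system with nearly linear communication per link. The conditioning enters only through its logarithm. The maximum norm condition of DFIX is one such test, and the proof uses only the fact that the admissible matrices form a product.

The method has two limitations. Its $O(nL)$ phases are sequential, and we do not know whether polylogarithmically many parallel rounds suffice for every product class. Also, Steps 2 and 4 require computations over the sets $\cR_i$, whose cost we have not bounded in general. Messages are rounded in our analysis, but local arithmetic is exact.

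\end{document}
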